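\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathscr F}
\newcommand{\R}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\lam}{\lambda_{\max}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{On Reverse Freedman Type Inequalities\\ for Matrix Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix Freedman and Bernstein inequalities show that a matrix martingale
needs a certain amount of predictable quadratic variation to leave a ball. We
study the opposite question: how much variation can it accumulate before it
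leaves? Suppose that a $d\times d$ Hermitian martingale is bounded by $1$, or
more generally that $\E[(M_n-M_k)^2\mid\F_k]\preceq I$ for all $k\le n$. We
prove that, with probability at least $1-e^{-t}$, its predictable quadratic
variation has norm at most
\[
(1+o(1))\Big(\frac{\log^2d}{\pi^2}+\frac{\sqrt{2t}\,\log d}{\pi}+t\Big),
\qquad d+t\to\infty .
\]
Under the more general hypothesis this is asymptotically exact in every regime
of $d$ and $t$. We deduce reverse Freedman inequalities for bounded increments
and under Bernstein's condition. The proof also gives the exact leading
constant $1/\pi^2$ in Doob's maximal inequality for martingales of density
matrices.
\end{abstract}

\section{Introduction}

Most exponential inequalities for martingales compare the size of a martingale
with its predictable quadratic variation; see \cite{BDR} for an account.
Freedman \cite{Fre} regarded this variation as an intrinsic clock, and
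estimated the time needed to cross a level from both sides. For matrices, the
lower estimate of this time has been studied in great detail. This paper is
about the upper estimate.

We first fix the notation. For Hermitian matrices, $A\preceq B$ means that
$B-A$ is positive semidefinite. We write $\|\cdot\|$, $\|\cdot\|_2$ and
$\|\cdot\|_1$ for the spectral, Hilbert--Schmidt and trace norms. Let
$(M_n)_{n\ge0}$ be a square integrable martingale of $d\times d$ Hermitian
matrices for a filtration $(\F_n)$, with $M_0=0$, and put
\[
\Delta M_k=M_k-M_{k-1},\qquad V_k=\E\big[(\Delta M_k)^2\mid\F_{k-1}\big],
\qquad W_n=\sum_{k=1}^nV_k .
\]
If $\|M_n\|\le b$ for all $n$, then
\begin{equation}\label{bmo}
\E\big[(M_n-M_k)^2\mid\F_k\big]=\E\big[W_n-W_k\mid\F_k\big]\preceq b^2I
\qquad(0\le k\le n).
\end{equation}
Condition \eqref{bmo} by itself says that $M$ has bounded mean oscillation.

In the scalar case, \eqref{bmo} implies
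$\E\exp(\theta W_n/b^2)\le(1-\theta)^{-1}$ for $0<\theta<1$. This is the lemma
of Khas'minskii \cite{Kha}; see also \cite{Gar}. So the clock of a bounded
real martingale exceeds $(1+o(1))b^2t$ with probability at most $e^{-t}$.

For matrices with $\|\Delta M_k\|\le c$, Oliveira \cite{Oli} and Tropp
\cite{Tro} obtained the other half of the theory. Tropp's inequality is
\begin{equation}\label{tropp}
\Prob\big\{\exists n:\ \lam(M_n)\ge a,\ \lam(W_n)\le v\big\}
\le d\exp\Big(-\frac{a^2}{2(v+ca/3)}\Big).
\end{equation}
Tian \cite{Tian}, whose paper is our starting point, considered instead the
Bernstein condition
\begin{equation}\label{bern}
\E\big[(\Delta M_k)^p\mid\F_{k-1}\big]\preceq\frac{p!\,c^{p-2}}2\,V_k,
\qquad p=3,4,\dots
\end{equation}
Later results in the same direction include \cite{KS,Mai,Tro26}. When $c$ is
small, \eqref{tropp} says that the martingale is unlikely to leave the ball of
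radius $a$ before $\lam(W_n)$ reaches about $a^2/(2\log d)$.

How large can $\lam(W_n)$ be at that moment? For diagonal matrices the answer
is of order $a^2\log d$, by a union bound. Noncommuting matrices can do more.
The order $\log^2d$ was found by Nazarov, Pisier, Treil and Volberg \cite{NPTV}
for the closely related matrix Carleson embedding. The corresponding orders of
growth in noncommutative martingale inequalities were found by Junge and Xu
\cite{JX} and Randrianantoanina \cite{Ran}; see \cite{JOWZ} for recent work on
these constants. The noncommutative Burkholder and John--Nirenberg inequalities
\cite{Ran,HM}, used in the Schatten class of order $\log d+t$, give
\begin{equation}\label{old}
\lam(W_n)\le Cb^2(1+\log d+t)^2
\end{equation}
with probability at least $1-e^{-t}$. Here the constant is unspecified, and the
exponential tail of the scalar theory is lost. A net argument restores that
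tail, but only with the bound $Cb^2(d+t)$.

We show that under \eqref{bmo} the right quantity is $b^2q(d,t)$, where
\begin{equation}\label{q}
q(d,t)=\frac{\log^2d}{\pi^2}+\frac{\sqrt{2t}\,\log d}{\pi}+t .
\end{equation}
It is an upper bound up to a factor $1+o(1)$, and it is attained up to such a
factor, however $d$ and $t$ are related. In particular the term $t^2$ in
\eqref{old} becomes $t$, with the scalar constant.

The proofs in \cite{Tro,Tian} rest on a trace exponential supermartingale built
from Lieb's theorem. Our method is different. We condition on the event that
$\lam(W_n)$ is large, as in Marton's entropy argument \cite{Mar}, and follow the
conditional expectations of the top eigenprojection of $W_n$. They form a
martingale of density matrices. The main task is to dominate it by an
increasing process of almost minimal trace.

The constant $1/\pi$ is that of triangular truncation \cite{ACN}. We reach it by
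writing a summation as the square of a half-order summation. This idea is
familiar from the factorization method of \cite{DKZ} and from private continual
counting \cite{FHU}. Here it has to be carried out with a matrix-valued clock.
The clock is chosen by a feedback rule, in the spirit of Cuculescu's
projections \cite{Cuc}.

\section{Main Results}

Throughout, $M$ is a martingale as in the introduction, $d\ge1$, $t\ge0$, and
$q=q(d,t)$ is given by \eqref{q}. The letter $C$ denotes absolute constants.

\begin{theorem}\label{main}
There is an absolute constant $C_0$ such that, with $q^*=q+C_0(1+q)^{15/16}$,
every martingale satisfying \eqref{bmo} obeys
\[
\Prob\big\{\exists n:\ \lam(W_n)>b^2q^*\big\}\le e^{-t}.
\]
\end{theorem}

We have not tried to optimize the remainder. The main term cannot be improved
in any regime.

\begin{theorem}\label{lower}
For every $\varepsilon>0$ there is $q_\varepsilon$ with the following property.
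Whenever $q(d,t)\ge q_\varepsilon$, there is a real symmetric $d\times d$
martingale that satisfies \eqref{bmo} with $b=1$ and
\[
\Prob\big\{\exists n:\ \lam(W_n)\ge(1-\varepsilon)\,q(d,t)\big\}\ge e^{-t}.
\]
\end{theorem}

By stopping, Theorem \ref{main} gives the counterpart of \eqref{tropp}.

\begin{corollary}[Reverse Freedman inequality]\label{freedman}
Let $a\ge0$ and $c>0$, and assume one of the following.
\begin{enumerate}
\item[(a)] $\|\Delta M_k\|\le c$ for all $k$, and $b=a+c$.
\item[(b)] Bernstein's condition \eqref{bern} holds for $p=4$ and all $k$, and
$b=a+6\sqrt{c(a+c)}$.
\end{enumerate}
Then
\[
\Prob\Big\{\exists n\ge1:\ \max_{k<n}\|M_k\|\le a,\ \ \lam(W_n)>b^2q^*\Big\}
\le e^{-t}.
\]
\end{corollary}

In case (a), neither the coefficient $1/\pi^2$ of $\log^2d$ nor the coefficient
$1$ of $t$ can be lowered. The first remains optimal when $c/a$ is arbitrarily
small. We do not claim that the middle coefficient is optimal in Corollary
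\ref{freedman}, because the examples for Theorem \ref{lower} need not be
bounded by $1$.

\begin{corollary}\label{burk}
For every martingale $M$, every $n$ and every $p\ge4$,
\[
\big(\E\|W_n\|^{p/2}\big)^{1/p}\le C\,(\log d+\sqrt p\,)\,
\big(\E\|M_n\|^p\big)^{1/p}.
\]
The order $\log d+\sqrt p$ is optimal.
\end{corollary}

A \emph{density matrix} is a positive semidefinite matrix of trace $1$. Our
last result concerns the noncommutative Doob inequality of Junge \cite{Jun}.
For density matrices it identifies the leading constant, and shows that an
adapted increasing majorant is asymptotically as good as one chosen with
knowledge of the whole path.

\begin{theorem}\label{doob}
For every martingale $(\rho_k)_{0\le k\le n}$ of $d\times d$ density matrices
there is an adapted sequence $B_0\preceq\dots\preceq B_n$ with
$\rho_k\preceq B_k$ and
\[
\E\tr B_n\le\Big(\frac{\log d}{\pi}+C(1+\log d)^{3/4}\Big)^2 .
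\]
For every $d\ge3$ there is such a martingale for which each random matrix $B$
with $B\succeq\rho_k$ for all $k$ satisfies $\tr B\ge(\log d-1)^2/\pi^2$.
\end{theorem}

\section{Proof of Main Results}

We begin with two lemmas and a decomposition theorem. They hold on any filtered
probability space, and will later be used under a conditional probability.
Time runs through $0,\dots,n$, and $\E_k=\E[\,\cdot\mid\F_k]$.

\medskip\noindent\textbf{Majorants.}
A \emph{restart set} is a random set $\R\subset\{0,\dots,n\}$ with $0\in\R$ and
$\{k\in\R\}\in\F_{k-1}$ for $k\ge1$. It cuts time into blocks, each beginning at
a point of $\R$. Let $\sigma(k)$ and $e(k)$ be the first and last times of the
block containing $k$, and let $m=\E|\R|$.

A \emph{majorant} of a sequence $X_k\succeq0$ is a sequence
\[
B_k=\sum_{j=\sigma(k)}^k\Theta_j\succeq X_k,
\qquad\Theta_j\succeq0\ \text{adapted}.
\]
Its \emph{price} is $\E\sum_{j=0}^n\tr\Theta_j$, and $\cost(X)$ is the infimum of
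the prices. The cost is monotone, subadditive and positively homogeneous.

A \emph{field} is an adapted sequence of $d\times d$ matrices $Y_k(\mu)$ that
depend measurably on a parameter $\mu>0$. We put
\[
[Y]=\cost\Big(\int_0^\infty Y(\mu)Y(\mu)^*\,d\mu\Big)^{1/2}.
\]
Since $(Y+Z)(Y+Z)^*\preceq(1+s)YY^*+(1+s^{-1})ZZ^*$ for all $s>0$, we have
$[Y+Z]\le[Y]+[Z]$. Majorants will come from the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
\Big(\sum_jY_jZ_j\Big)\Big(\sum_jY_jZ_j\Big)^*
\preceq\Big\|\sum_jZ_j^*Z_j\Big\|\,\sum_jY_jY_j^* .
\end{equation}

\medskip\noindent\textbf{Filters.}
A \emph{clock} is a bounded adapted sequence $T_k\succeq0$. For $z>0$ let
\[
U_k(z)=(I+zT_k)^{-1},\qquad U_{j,k}(z)=U_j(z)U_{j+1}(z)\cdots U_k(z).
\]
For a sequence of matrices $\xi_k$ that vanishes on $\R$, define $X=H^z\xi$ by
\[
X_k=0\quad(k\in\R),\qquad X_k=(X_{k-1}+\xi_k)\,U_k(z)\quad(k\notin\R).
\]
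Thus $(H^z\xi)_k=\sum_{\sigma(k)<j\le k}\xi_jU_{j,k}(z)$. We write
$\mathcal E(\xi)=\E\sum_k\|\xi_k\|_2^2$.

\begin{lemma}\label{filter}
For every clock the following hold.
\begin{enumerate}
\item[(i)] $\sum_{\sigma(k)<j\le k}U_{j,k}(z)^*\,T_j\,U_{j,k}(z)\preceq I/(2z)$.
\item[(ii)] Let $\xi$ be a bounded martingale difference sequence that vanishes
on $\R$. Let $0<z_0<z_1$ and $Y=H^{z_0}\xi-H^{z_1}\xi$. Then $YY^*$ has a
majorant of price at most
\[
\frac1{\pi^2}\Big(2+\log\frac{z_1}{z_0}\Big)^2\,\mathcal E(\xi).
\]
\end{enumerate}
\end{lemma}

The majorant in (ii) is given by an explicit formula. It can therefore be
integrated over a parameter on which the data depend measurably.

\begin{proof}
Let $\alpha$ be a probability measure with compact support in $(0,\infty)$. For
a matrix function $Z(z)$ put
\[
\overline Z=\int Z\,d\alpha,\qquad
\mathcal Q(Z)=\iint\frac{Z(z)^*Z(w)}{z+w}\,d\alpha(z)\,d\alpha(w),\qquad
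g=\iint\frac{d\alpha(z)\,d\alpha(w)}{z+w}.
\]
We have $\mathcal Q(Z)\succeq0$, because
$(z+w)^{-1}=\int_0^\infty e^{-sz}e^{-sw}\,ds$. The identity
\[
I-U_j(z)U_j(w)=U_j(z)\big((z+w)T_j+zwT_j^2\big)U_j(w)
\]
gives
\begin{equation}\label{diss}
\mathcal Q(Z)-\mathcal Q(U_jZ)
=\overline{U_jZ}^{\,*}\,T_j\,\overline{U_jZ}+\mathcal Q(zT_jU_jZ)
\succeq\overline{U_jZ}^{\,*}\,T_j\,\overline{U_jZ}.
\end{equation}
Take $Z=U_{j+1,k}$, with $U_{k+1,k}=I$, and sum over $j$. The sum telescopes, so
\begin{equation}\label{right}
\sum_{\sigma(k)<j\le k}\overline U_{j,k}^{\,*}\,T_j\,\overline U_{j,k}
\preceq\mathcal Q(I)=gI.
\end{equation}
A point mass $\alpha$ gives (i).

Now let $X(z)=H^z\xi$. On $\{k\notin\R\}$ apply \eqref{diss} with $j=k$ and
$Z=(X_{k-1}+\xi_k)^*$. On $\{k\in\R\}$ we have $X_k=0$. Since $\xi_k$ does not
depend on $z$ and $\E_{k-1}\xi_k=0$, we obtain
\[
\E\tr\mathcal Q(X_k^*)+\E\tr\overline X_kT_k\overline X_k^{\,*}
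\le\E\tr\mathcal Q(X_{k-1}^*)+g\,\E\|\xi_k\|_2^2 .
\]
Summing over $k$,
\begin{equation}\label{left}
\E\sum_k\tr\overline X_kT_k\overline X_k^{\,*}\le g\,\mathcal E(\xi).
\end{equation}

For $k\notin\R$, the recursion for $X(z)$ can be written as
\[
X_k(z)(I+wT_k)=X_{k-1}(z)+\xi_k+(w-z)X_k(z)T_k .
\]
Hence $X(z)=H^w\big(\xi+(w-z)X(z)T\big)$, that is,
\begin{equation}\label{resolv}
\frac{X_k(z)-X_k(w)}{w-z}=\sum_{\sigma(k)<j\le k}X_j(z)\,T_j\,U_{j,k}(w).
\end{equation}
Let $\alpha$ be the arcsine law on $[z_0,z_1]$. Its Cauchy transform satisfies
\begin{equation}\label{arcsine}
\Big(\int\frac{d\alpha(z)}{\zeta-z}\Big)^2=\frac1{(\zeta-z_0)(\zeta-z_1)} .
\end{equation}
This says that
\[
\iint\frac{f(z)-f(w)}{w-z}\,d\alpha(z)\,d\alpha(w)=\frac{f(z_0)-f(z_1)}{z_1-z_0}
\]
for $f(z)=(\zeta-z)^{-1}$. By Cauchy's formula the same holds for every $f$
analytic near $[z_0,z_1]$, in particular for the entries of $X_k$. Integrating
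\eqref{resolv} therefore gives the factorization
\[
Y_k=(z_1-z_0)\sum_{\sigma(k)<j\le k}\overline X_j\,T_j\,\overline U_{j,k}.
\]
By \eqref{cs} and \eqref{right}, the matrices
$\Theta_j=(z_1-z_0)^2g\,\overline X_jT_j\overline X_j^{\,*}$ define a majorant of
$YY^*$. By \eqref{left} its price is at most $(z_1g)^2\mathcal E(\xi)$.

Finally,
$(z+w)^{-1}=\frac1{2\pi}\int_{\mathbb R}(z+\mathrm is)^{-1}(w-\mathrm is)^{-1}ds$.
Together with \eqref{arcsine} this gives
\[
g=\frac1\pi\int_0^\infty\frac{ds}{\sqrt{(s^2+z_0^2)(s^2+z_1^2)}}
\le\frac1{\pi z_1}\Big(2+\log\frac{z_1}{z_0}\Big),
\]
where we split the integral at $z_0$ and $z_1$.
\end{proof}

\medskip\noindent\textbf{Martingales of density matrices.}
Let $(\rho_k)$ be such a martingale. For $\mu>0$ put
\[
F_k(\mu)=\rho_k(\rho_k+\mu)^{-1},\qquad
\Phi_k(\mu)=\int_\mu^\infty F_k(\nu)^2\,d\nu=\rho_k^2(\rho_k+\mu)^{-1},\qquad
x_k(\mu)=\tr\Phi_k(\mu).
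\]
The integral also makes sense at $\mu=0$, where $\Phi_k(0)=\rho_k$. So the field
$F$ is a square root of $\rho$. Since $\phi_\mu(y)=y^2/(y+\mu)$ is convex,
\begin{equation}\label{xrange}
\frac1{1+d\mu}\le x_k(\mu)\le\frac1{1+\mu}.
\end{equation}
We write $F_\sigma$ for the sequence $(F_{\sigma(k)})_k$, and similarly
$\Phi_\sigma$ and $x_\sigma$.

\begin{lemma}\label{energy}
Let $\mu,\eta>0$, and let $\Pi$ be the spectral projection of $\rho_{k-1}$ for
$[0,\eta\mu]$. Then
\begin{align}
\E_{k-1}\|F_k(\mu)-F_{k-1}(\mu)\|_2^2
&\le\mu^{-1}\,\E_{k-1}\big[x_k(\mu)-x_{k-1}(\mu)\big],\label{e1}\\
\E_{k-1}\int_\mu^\infty\|\Pi(F_k(\nu)-F_{k-1}(\nu))\|_2^2\,d\nu
&\le(1+\eta)^2\,\E_{k-1}\big[x_k(\mu)-x_{k-1}(\mu)\big].\label{e2}
\end{align}
Moreover, for every $\mu\ge0$,
\begin{equation}\label{e3}
\E\sum_{k=1}^n\|\Phi_{\sigma(k)}(\mu)-\Phi_{\sigma(k-1)}(\mu)\|_1
\le2\sqrt{m\log d}.
\end{equation}
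\end{lemma}

\begin{proof}
Let $f_\mu(y)=y/(y+\mu)$. For $y,y'\ge0$ we have
\begin{gather*}
f_\nu(y')-f_\nu(y)=\frac{\nu(y'-y)}{(y+\nu)(y'+\nu)},\\
\mathcal D_\mu(y',y):=\phi_\mu(y')-\phi_\mu(y)-\phi_\mu'(y)(y'-y)
=\frac{\mu^2(y'-y)^2}{(y+\mu)^2(y'+\mu)}.
\end{gather*}
It follows that $(f_\mu(y')-f_\mu(y))^2\le\mathcal D_\mu(y',y)/\mu$ and
\[
\int_\mu^\infty(f_\nu(y')-f_\nu(y))^2\,d\nu\le\frac{(y'-y)^2}{y'+\mu}
=(1+y/\mu)^2\,\mathcal D_\mu(y',y).
\]
We pass to matrices as in Klein's inequality. If $\rho$ and $\rho'$ have
eigenvalues $y_i,y'_j$ and orthonormal eigenvectors $u_i,u'_j$, then for any
real function $h$,
\begin{gather*}
\|h(\rho)(f_\nu(\rho')-f_\nu(\rho))\|_2^2
=\sum_{i,j}h(y_i)^2\big(f_\nu(y'_j)-f_\nu(y_i)\big)^2|u_i^*u'_j|^2,\\
\mathcal D_\mu(\rho',\rho):=\tr\big[\phi_\mu(\rho')-\phi_\mu(\rho)
-\phi'_\mu(\rho)(\rho'-\rho)\big]
=\sum_{i,j}\mathcal D_\mu(y'_j,y_i)\,|u_i^*u'_j|^2 .
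\end{gather*}
The linear term of $\mathcal D_\mu(\rho_k,\rho_{k-1})$ has conditional mean zero.
This proves \eqref{e1} and \eqref{e2}.

Let $0=s_0<\dots<s_r=n$ list $\R\cup\{n\}$, so that $r\le|\R|$. Put
\[
\ell_i^2=\int_0^\infty\|F_{s_i}(\nu)-F_{s_{i-1}}(\nu)\|_2^2\,d\nu .
\]
The linear terms in $\sum_i\mathcal D_\nu(\rho_{s_i},\rho_{s_{i-1}})$ add up to
$\sum_k\tr\phi'_\nu(\rho_{\sigma(k-1)})(\rho_k-\rho_{k-1})$, which has mean zero.
So, by \eqref{xrange},
\[
\E\sum_i\ell_i^2\le\int_0^\infty\E\big[x_n(\nu)-x_0(\nu)\big]\frac{d\nu}\nu
\le\int_0^\infty\Big(\frac1{1+\nu}-\frac1{1+d\nu}\Big)\frac{d\nu}\nu=\log d .
\]
Now $\|Y^2-Z^2\|_1\le\|Y-Z\|_2(\|Y\|_2+\|Z\|_2)$ and
$\int_0^\infty\|F_k(\nu)\|_2^2\,d\nu=1$. Hence
$\|\Phi_{s_i}(\mu)-\Phi_{s_{i-1}}(\mu)\|_1\le2\ell_i$, and \eqref{e3} follows
from the Cauchy--Schwarz inequality.
\end{proof}

The next theorem is the core of the argument. It splits the movement of $F$
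within blocks into about $K^{-1}\log d$ pieces, each of size about $K/\pi$, and
a remainder.

\begin{theorem}\label{decomp}
There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$
satisfy $\max(m,\log d)\le e^{K/10}$, and put
\[
J=\lceil K^{-1}\log d\rceil+2,\qquad\mu_j=e^{(1-j)K},\qquad
\gamma=\frac{K+3}\pi .
\]
Then $F=F_\sigma+G^0+G^1+\dots+G^J$ for fields with $[G^0]\le2K\sqrt{JK}$ and,
for $1\le j\le J$,
\[
G^j(\mu)=0\ \text{ if }\mu\le\mu_j,\qquad[G^j]\le\gamma,\qquad
\big[x_\sigma(\mu_j)^{1/2}\,G^j\big]\le\gamma/\sqrt2 .
\]
\end{theorem}

\begin{proof}
Note that $\mu_0=e^K$, $\mu_J\le e^{-K}/d$ and
$\int_{\mu_J}^{\mu_0}d\mu/\mu=JK\le\log d+3K$. Let $G=F-F_\sigma$, so that
$\|G_k(\mu)\|\le1$. Put $\beta=\cost(\rho+I/d)$. Then $1\le\beta\le2dm$, and we
may fix a majorant $B$ of $\rho+I/d$ with price at most $4\beta$. We use $B$ in
the construction and bound $\beta$ at the end.

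\smallskip\noindent\emph{Step 1: splitting the increments.}
In Steps 1--3, fix $\mu\in(\mu_i,\mu_{i-1}]$ with $1\le i\le J$, and drop it from
the notation. Put
\[
N_k=\one_{\{k\notin\R\}}(F_k-\E_{k-1}F_k),\qquad
D_k=\one_{\{k\notin\R\}}(F_{k-1}-\E_{k-1}F_k).
\]
The inverse is operator convex, so $F_k=I-\mu(\rho_k+\mu)^{-1}$ is a
supermartingale for the order $\preceq$. Hence $D_k\succeq0$. Since
$\tr F_0\le1/\mu$, and by \eqref{e1},
\begin{equation}\label{ND}
\E\sum_k\tr D_k\le1/\mu,\qquad\mathcal E(N)\le1/\mu .
\end{equation}

Let $\Pi_k^j$ be the spectral projection of $\rho_{k-1}$ for $[0,\mu_{j+1}]$.
Define martingale difference sequences and frequencies by
\begin{gather*}
N^{i-1}=N,\qquad N^j_k=\Pi^j_kN_k\quad(i\le j\le J),\qquad N^{J+1}=0,\\
z_{i-1}=1,\qquad z_j=e^K\mu/\mu_{j+1}\quad(i\le j\le J+1).
\end{gather*}
Then $1<z_i\le e^{3K}$, and $z_{j+1}/z_j=e^K$ for $j\ge i$.

Put $L_k=e^{-K}\mu^{-1}B_k$, and $\xi^j=N^{j-1}-N^j$ for $i\le j\le J+1$. Each
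$\xi_k^j$ equals $N_k$ multiplied on the left by a spectral projection of
$\rho_{k-1}$. These projections are orthogonal and add up to $I$. On the range
of the $j$th one, $\rho_{k-1}+I/d\succeq\mu_{j+1}I$; for $j=J+1$ this holds
because $1/d\ge\mu_{J+2}$. As
$L_{k-1}^{-1}\preceq e^K\mu\,(\rho_{k-1}+I/d)^{-1}$, we get
\begin{equation}\label{weighted}
\sum_{j=i}^{J+1}z_j^{-1}\,\|L_{k-1}^{-1/2}\xi^j_k\|_2^2\le\|N_k\|_2^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: choosing the clock.}
We define the clock $T$ and the sequences $X^j=H^{z_j}\xi^j$ together, by
induction on $k$. They vanish on $\R$. For $k\notin\R$ put
\begin{gather*}
S_k^j=(X^j_{k-1}+\xi^j_k)^*L_{k-1}^{-1}(X^j_{k-1}+\xi^j_k),\qquad
T_k=D_k+\sum_{j=i}^{J+1}z_j^{-1}(S^j_k-I)_+,\\
X^j_k=(X^j_{k-1}+\xi_k^j)\,U_k(z_j).
\end{gather*}
These sequences are adapted, and they are bounded because
$L_k^{-1}\preceq e^K\mu d\,I$.

Fix $j$ and $k\notin\R$, and write $S=S^j_k$, $U=U_k(z_j)$. Then
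$U^{-1}\succeq I+(S-I)_+\succeq S$. Hence
$(X_k^j)^*L_{k-1}^{-1}X_k^j=USU\preceq U\preceq I$. Since $L_{k-1}\preceq L_k$,
this gives
\begin{equation}\label{high}
X^j_k(X^j_k)^*\preceq L_k .
\end{equation}
Also $U^2\preceq U\preceq(I+(S-I)_+)^{-1}$, so that
\[
\|L_k^{-1/2}X^j_k\|_2^2\le\tr SU^2\le\tr S\,(I+(S-I)_+)^{-1}
=\tr S-\tr(S-I)_+ .
\]
On the other hand,
\[
\E_{k-1}\tr S=\|L_{k-1}^{-1/2}X^j_{k-1}\|_2^2
+\E_{k-1}\|L_{k-1}^{-1/2}\xi^j_k\|_2^2 .
\]
Summing over $k$, and using $X^j=0$ on $\R$, we find
\[
\E\sum_{k\notin\R}\tr(S^j_k-I)_+\le\E\sum_{k\ge1}\|L_{k-1}^{-1/2}\xi_k^j\|_2^2 .
\]
With \eqref{ND} and \eqref{weighted} this yields
\begin{equation}\label{clock}
\E\sum_k\tr T_k\le2/\mu .
\end{equation}

\smallskip\noindent\emph{Step 3: the decomposition.}
We have $G_k=0$ on $\R$, and otherwise
$G_k(I+T_k)=G_{k-1}+N_k-D_k+G_kT_k$. So $G=H^1(N-D+GT)$. Writing $H^1N$ as a
telescoping sum gives
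\begin{equation}\label{split}
G=\sum_{j=i}^J(H^{z_j}-H^{z_{j+1}})N^j
+(H^1-H^{z_i})N-H^1D+H^1(GT)+\sum_{j=i}^{J+1}X^j .
\end{equation}
For $1\le j\le J$, let $G^j(\mu)=(H^{z_j}-H^{z_{j+1}})N^j$ when
$\mu_j<\mu\le\mu_0$, that is, when $i\le j$. For all other $\mu$ let
$G^j(\mu)=0$. Put $G^0=G-\sum_{j=1}^JG^j$.

\smallskip\noindent\emph{Step 4: the main terms.}
Fix $j\ge1$ and write $x_k=x_k(\mu_j)$. Conditional centering does not increase
second moments. So \eqref{e2}, with $\eta=e^{-K}$, gives
\begin{equation}\label{budget}
\E_{k-1}\int_{\mu_j}^{\mu_0}\|N^j_k(\mu)\|_2^2\,d\mu
\le(1+e^{-K})^2\,\E_{k-1}[x_k-x_{k-1}].
\end{equation}
Sum over $k$, recall that $0\le x_k\le1$, and apply Lemma \ref{filter}(ii) for
each $\mu$. This gives $[G^j]\le(1+e^{-K})(K+2)/\pi\le\gamma$.

The weight $x_{\sigma(k)}$ is constant on blocks, and equals $x_{\sigma(k-1)}$
when $k\notin\R$. Hence $x_\sigma^{1/2}G^j$ is obtained by the same filter from
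the martingale differences $x_{\sigma(k-1)}^{1/2}N_k^j$. With the times $s_l$
from the proof of Lemma \ref{energy},
\[
\sum_{k=1}^nx_{\sigma(k-1)}(x_k-x_{k-1})
=\sum_lx_{s_{l-1}}(x_{s_l}-x_{s_{l-1}})
\le\frac12\sum_l(x_{s_l}^2-x_{s_{l-1}}^2)\le\frac12 .
\]
Multiplying \eqref{budget} by $x_{\sigma(k-1)}$ and arguing as before, we get
$[x_\sigma^{1/2}G^j]\le\gamma/\sqrt2$.

\smallskip\noindent\emph{Step 5: the remainder.}
Regard the last four terms of \eqref{split} as fields supported in
$(\mu_J,\mu_0]$. By Lemma \ref{filter}(ii) and \eqref{ND},
\[
[(H^1-H^{z_i})N]\le\frac{3K+2}\pi\sqrt{JK}.
\]
Since $D_k\preceq T_k$, Lemma \ref{filter}(i) and \eqref{cs} show that
$\Theta_k=\frac12D_k$ defines a majorant of $(H^1D)(H^1D)^*$. In the same way
$\Theta_k=\frac12G_kT_kG_k$ defines one for $H^1(GT)$. So \eqref{ND} and
\eqref{clock} give
\[
[H^1D]\le\sqrt{JK/2},\qquad[H^1(GT)]\le\sqrt{JK}.
\]

Let $Y$ be what is left of $G^0$. It equals $\sum_jX^j$ on $(\mu_J,\mu_0]$ and
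$G$ elsewhere. We have $\int_0^{\mu_J}G_k^2\,d\mu\preceq\mu_JI\preceq e^{-K}B_k$,
and
\[
\int_{\mu_0}^\infty G_k^2\,d\mu\preceq2\Phi_k(\mu_0)+2\Phi_{\sigma(k)}(\mu_0)
\preceq2e^{-K}(\rho_k+\rho_{\sigma(k)})\preceq4e^{-K}B_k .
\]
If $K_0$ is large, then $J+1\le JK\le2e^{K/10}$, and \eqref{high} gives
\[
\int_0^\infty Y_kY_k^*\,d\mu\preceq e^{-K}\big((J+1)^2JK+5\big)B_k
\preceq e^{-K/2}B_k .
\]
Collecting the four estimates,
\begin{equation}\label{G0}
[G^0]\le(K+3)\sqrt{JK}+2e^{-K/4}\sqrt\beta .
\end{equation}

It remains to bound $\beta$. Both $[F_\sigma]^2$ and $\cost(I/d)$ are at most
$m$. Therefore
\[
\sqrt\beta\le[F]+\sqrt m\le2\sqrt m+J\gamma+[G^0].
\]
Insert \eqref{G0} and absorb its last term into the left side, which is finite.
This gives $\sqrt\beta\le Ce^{K/10}$. So the last term of \eqref{G0} is at most
$1$ when $K_0$ is large, and $[G^0]\le2K\sqrt{JK}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{doob}]
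Take $\R=\{0\}$ and $K=K_1(1+\log d)^{1/4}$, where the absolute constant $K_1$
is large enough for Theorem \ref{decomp} to apply. Then
\[
\cost(\rho)^{1/2}=[F]\le1+J\gamma+2K\sqrt{JK}
\le\frac{\log d}\pi+C(1+\log d)^{3/4}.\qedhere
\]
\end{proof}

We next describe what remains of \eqref{bmo} after conditioning on a rare event.

\begin{lemma}\label{tilt}
Let $A_0,\dots,A_n\succeq0$ be adapted, with
$Z_k:=\E_k\sum_{j=k}^nA_j\preceq I$ for all $k$. Let $E\in\F_n$ have
$\Prob(E)\ge e^{-t}$, let $\Q=\Prob(\,\cdot\mid E)$, and let $0<\delta\le1$.
\begin{enumerate}
\item[(i)] For every adapted sequence $R_k\succeq0$ with $\tr R_k\le1$,
\[
\E^\Q\sum_{k=0}^n\tr A_kR_k\le(1+\delta)\Big(t+\frac1\delta
+\frac1\delta\,\E^\Q\sum_{k=1}^n\|R_k-R_{k-1}\|_1\Big).
\]
\item[(ii)] There is a restart set with $\E^\Q|\R|\le1+t/\delta^2$ such that,
for every sequence $X_k\succeq0$ and with the cost computed under $\Q$,
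\[
\E^\Q\sum_{k=0}^n\tr A_kX_k\le(1+\delta)^2\cost(X).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_k=\Prob(E\mid\F_k)$. The variables $\log p_k$ are $\Q$-integrable,
because $y\log y$ is bounded on $(0,1]$. Put
$\kappa_k=\E_k^\Q\log(p_{k+1}/p_k)$. Let $Y$ be $\F_{k+1}$-measurable and bounded
between positive constants. By Jensen's inequality, $\Q$-almost surely,
\[
\E^\Q_k\log Y-\kappa_k\le\log\E^\Q_k[Yp_k/p_{k+1}]\le\log\E_kY .
\]
The choice $Y=1$ shows that $\kappa_k\ge0$. Also
\[
\E^\Q\sum_{k=0}^n\kappa_k=\E^\Q\log(1/p_0)\le\log(1/\Prob(E))\le t .
\]
Set $Z_{n+1}=0$, so that $\E_kZ_{k+1}=Z_k-A_k$ for $0\le k\le n$. Let $r>0$, and
let $R\succeq0$ be $\F_k$-measurable with $\tr R\le1$. Take
$Y=r+\tr RZ_{k+1}$. The logarithm has slope at least $1/(1+r)$ on $[r,1+r]$, so
\begin{equation}\label{step}
\frac{\tr RA_k}{1+r}\le\kappa_k+\log(r+\tr RZ_k)-\E_k^\Q\log(r+\tr RZ_{k+1}).
\end{equation}

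For (i), take $r=\delta$ and $R=R_k$, and sum over $k$. The two end terms
contribute at most $\log(1+1/\delta)\le1/\delta$. Replacing $R_{k-1}$ by $R_k$
changes $\log(\delta+\tr R_{k-1}Z_k)$ by at most $\|R_k-R_{k-1}\|_1/\delta$.
This proves (i).

For (ii), put $0\in\R$, and recursively put $k\in\R$ when
$\sum_{\sigma(k-1)\le l<k}\kappa_l>\delta^2$. This is a restart set, and
$|\R|\le1+\delta^{-2}\sum_k\kappa_k$. Fix a time $j$ and a unit vector $u$, and
let $R=uu^*$, $r=1/\delta$. The event $\{k<e(j)\}$ lies in $\F_k$ for $k\ge j$,
so we may sum \eqref{step} over $j\le k<e(j)$. Over this range
$\sum\kappa_k\le\delta^2$. At $k=e(j)$ we use
$\log(r+u^*Z_ku)\ge\log r+u^*A_ku/(1+r)$. The result is
\[
\E_j^\Q\sum_{k=j}^{e(j)}u^*A_ku\le(1+r)\big(\delta^2+\log(1+1/r)\big)
\le(1+\delta)^2 .
\]
Hence $\E_j^\Q\sum_{k=j}^{e(j)}A_k\preceq(1+\delta)^2I$. For any majorant of $X$,
\[
\E^\Q\sum_k\tr A_kX_k\le\E^\Q\sum_j\tr\Big(\Theta_j\sum_{k=j}^{e(j)}A_k\Big)
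\le(1+\delta)^2\,\E^\Q\sum_j\tr\Theta_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By scaling we may take $b=1$. We may also assume that $q$ exceeds a large
absolute constant, since otherwise we can increase $t$ and then enlarge $C_0$.
Fix $n$ and $y$, and let $A_k=V_{k+1}$ and $E=\{\lam(W_{n+1})>y\}\in\F_n$. We
suppose that $\Prob(E)\ge e^{-t}$ and show that $y\le q+Cq^{15/16}$. The theorem
then follows by letting $n\to\infty$, because $W_n$ increases.

Apply Lemma \ref{tilt} with $\delta=q^{-1/16}$. From now on all expectations and
costs refer to $\Q$. Let $\rho_n$ be the projection onto the top eigenspace of
$W_{n+1}$, divided by its rank, and let $\rho_k=\E_k^\Q\rho_n$. On fields
consider the semi-inner product
\[
\langle Y,Z\rangle_A=\operatorname{Re}\E^\Q\sum_{k=0}^n\int_0^\infty
\tr Y_k(\mu)^*A_kZ_k(\mu)\,d\mu ,
\]
with seminorm $\|\cdot\|_A$. Since $A_k$ is $\F_k$-measurable,
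\[
y\le\E^\Q\tr\rho_nW_{n+1}=\E^\Q\sum_k\tr\rho_kA_k=\|F\|_A^2 .
\]
By Lemma \ref{tilt}(ii), $\|Y\|_A\le(1+\delta)[Y]$ for every field $Y$.

We have $\log d\le\pi\sqrt q$ and $m\le1+q^{9/8}$. So Theorem \ref{decomp}
applies with $K=q^{1/8}$, and
\begin{equation}\label{sizes}
J\gamma=\frac{\log d}\pi+O(q^{3/8}),\qquad\|G^0\|_A=O(q^{3/8}),\qquad
\Big\|\sum_{j=1}^JG^j\Big\|_A\le(1+\delta)J\gamma .
\end{equation}

Next we apply Lemma \ref{tilt}(i) to the sequences $\rho_\sigma$ and
\[
R^j=\frac{\Phi_\sigma(\mu_j)}{\delta+x_\sigma(\mu_j)},\qquad1\le j\le J .
\]
On positive semidefinite matrices, the map $\Phi\mapsto\Phi/(\delta+\tr\Phi)$ is
$(2/\delta)$-Lipschitz for the trace norm. So by \eqref{e3} each of these
sequences has expected variation at most $4\delta^{-1}\sqrt{m\log d}$. Hence
$\|F_\sigma\|_A^2\le t'$ and $\E^\Q\sum_k\tr A_kR_k^j\le t'$, where
\[
t'=(1+\delta)\big(t+\delta^{-1}+4\delta^{-2}\sqrt{m\log d}\,\big).
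\]
Since $\sqrt{m\log d}\le2q^{1/4}(1+\sqrt t/\delta)$, we have
\begin{equation}\label{tprime}
\sqrt{t'}\le\sqrt{1+\delta}\,\big(\sqrt t+4\delta^{-3}q^{1/4}\big)
=\sqrt t+O(q^{7/16}).
\end{equation}

The field $G^j$ vanishes for $\mu\le\mu_j$, and
$\int_{\mu_j}^\infty F_\sigma^2\,d\mu=\Phi_\sigma(\mu_j)$. The Cauchy--Schwarz
inequality with the weight $\delta+x_\sigma(\mu_j)$ gives
\[
\langle F_\sigma,G^j\rangle_A
\le\Big(\E^\Q\sum_k\tr A_kR^j_k\Big)^{1/2}
\big\|(\delta+x_\sigma(\mu_j))^{1/2}G^j\big\|_A
\le\sqrt{t'}\,(1+\delta)\,\gamma\,\sqrt{\delta+\tfrac12}\,.
\]
Using \eqref{sizes} and \eqref{tprime}, we obtain
\begin{align*}
\Big\|F_\sigma+\sum_{j=1}^JG^j\Big\|_A^2
&\le t'+(1+\delta)J\gamma\sqrt{(2+4\delta)t'}+(1+\delta)^2(J\gamma)^2\\
&\le t+\frac{\sqrt{2t}\,\log d}\pi+\frac{\log^2d}{\pi^2}+O(q^{15/16}).
\end{align*}
Adding $G^0$ increases this bound by $O(q^{7/8})$. Thus
$y\le\|F\|_A^2\le q+O(q^{15/16})$, as required.
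\end{proof}

\begin{proof}[Proof of Corollary \ref{freedman}]
Let $\tau=\inf\{k:\|M_k\|>a\}$. On the event in question $n\le\tau$, so it is
enough to check \eqref{bmo} for the stopped martingale $M_{n\wedge\tau}$. In
case (a) this martingale is bounded by $a+c$.

In case (b) put $\theta=\sqrt{c/(a+c)}\le1$ and $h=4\theta(a+c)$. For $r\ge0$,
\[
\big((a+r)^2-(a+h)^2\big)_+=(r^2-h^2)_++2a(r-h)_+\le\frac{a+h}{4h^3}\,r^4 .
\]
For a unit vector $u$ we have $|\Delta M_ku|^4\le u^*(\Delta M_k)^4u$. So
\eqref{bern} gives $\E_{k-1}|\Delta M_ku|^4\le12c^2u^*V_ku$. Let
$Y_k=\min\{|M_ku|^2,(a+h)^2\}$. On $\{k\le\tau\}$ we have $|M_{k-1}u|\le a$, and
therefore
\[
\E_{k-1}Y_k-Y_{k-1}\ge\Big(1-\frac{3c^2(a+h)}{h^3}\Big)u^*V_ku
\ge\Big(1-\frac\theta4\Big)u^*V_ku .
\]
The last step uses $a+h\le5(a+c)$. Summing over $k$ shows that the stopped
martingale satisfies \eqref{bmo} with
\[
(a+h)(1-\theta/4)^{-1/2}\le(a+h)(1+\theta/4)\le a+6\theta(a+c)=b .\qedhere
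\]
\end{proof}

\begin{proof}[Proof of the inequality in Corollary \ref{burk}]
Assume that the right side is finite. Let $Y_k=\E_k\|M_n\|^2$ and
$Y^*=\max_{k\le n}Y_k$. Then $\E_k[W_n-W_k]\preceq Y_kI$, and in particular
$\|W_n\|\le nY^*$. Let $q^*$ correspond to $t=p$, so that
$q^*\le C(\log^2d+p)$. For $y>0$ define the stopping times
\[
\tau=\inf\{k<n:\|W_{k+1}\|>y\},\qquad\tau'=\inf\{k\le n:Y_k>y/q^*\}.
\]
Conditionally on $\{\tau=j\}$, the martingale with increments
$\Delta M_k\one_{\{k\le\tau'\}}$, $j<k\le n$, satisfies \eqref{bmo} with
$b^2=y/q^*$. Since $\|W_\tau\|\le y$, Theorem \ref{main} gives
\[
\Prob\{\|W_n\|>2y,\ q^*Y^*\le y\}\le e^{-p}\,\Prob\{\|W_n\|>y\}.
\]
Integrating against $d(y^{p/2})$,
\[
(2^{-p/2}-e^{-p})\,\E\|W_n\|^{p/2}\le\E(q^*Y^*)^{p/2}.
\]
Doob's inequality with exponent $p/2\ge2$ completes the proof.
\end{proof}

It remains to give the examples. We use Hilbert's inequalities \cite{HLP} in
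the following form: the matrix $\big(1/(i+k+1)\big)_{i,k\ge0}$, and the matrix
with entries $1/(i-k)$ off the diagonal and $0$ on it, have norm at most $\pi$.
The use of these matrices with random signs goes back to the lower bounds in
\cite{NPTV,JX}. Below, $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis,
$\epsilon_1,\dots,\epsilon_d$ are independent symmetric signs, and
$f=d^{-1/2}\sum_i\epsilon_i\mathbf e_i$.

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose first that $t\ge\log^3d$. Then $t/q\to1$ as $q\to\infty$. Let $M$ stay
at $0$, except that at each step, with probability $\kappa=1-e^{-t/n}$, it jumps
to $\pm I$ with a symmetric sign and stays there. It is bounded by $1$. With
probability $e^{-t}$ there is no jump in the first $n$ steps, and then
$W_n=n\kappa I$. As $n\kappa\to t$ when $n\to\infty$, this settles the first
case.

Now suppose that $t<\log^3d$, so that $d\to\infty$. Put
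\begin{gather*}
w=\lfloor d/\log^4d\rfloor,\qquad t_1=t(1-2t/d),\qquad\alpha=\sqrt{2t_1}/d,\\
\kappa_k=\alpha^2k,\qquad h_l=\frac{\one_{\{0\le l<w\}}}{\pi(l+1)} .
\end{gather*}
Let $\zeta_0=1,\zeta_1,\dots,\zeta_d$ be a $\{0,1\}$-valued Markov chain,
independent of the signs. It is absorbed at $0$, and
$\Prob(\zeta_{k+1}=0\mid\zeta_k=1)=\kappa_k$. Let $\F_k$ be generated by the
$\epsilon_i$ and $\zeta_i$ with $i\le k$. For $0\le k\le d$ define
\[
r_k=\sum_{i\le k}(\alpha+h_{k-i})\,\epsilon_i\mathbf e_i,\qquad
A_k=\zeta_k\Big(r_kr_k^*+\kappa_k\sum_{i>k}\mathbf e_i\mathbf e_i^*\Big).
\]
We claim that $Z_j:=\E_j\sum_{k\ge j}A_k\preceq(1+\eta)^2I$, where
$\eta=\alpha\sqrt{2wd}\le2\sqrt{tw/d}\to0$.

We may assume $\zeta_j=1$. Let $p_{jk}=\prod_{j\le l<k}(1-\kappa_l)$, so that
$\sum_{j\le k<i}p_{jk}\kappa_k=1-p_{ji}$. Because the signs after time $j$ are
centered and independent, $Z_j$ is the direct sum of a $j\times j$ block and a
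diagonal matrix. After conjugation by the signs, the block is
$\Gamma_j^*\Gamma_j$, where
\[
(\Gamma_j)_{ki}=\sqrt{p_{jk}}\,\alpha+\sqrt{p_{jk}}\,h_{k-i},
\qquad1\le i\le j\le k\le d .
\]
The first summand has squared Hilbert--Schmidt norm
$\sum_kp_{jk}\alpha^2j\le\sum_kp_{jk}\kappa_k\le1$. The second has norm at most
$1$ by Hilbert's inequality, and it is supported in the rows $k<j+w$ and the
columns $i>j-w$. Deleting these rows and columns from the first summand changes
it by at most $\eta$ in norm. After the deletion the two summands occupy
disjoint rows and disjoint columns. Hence $\|\Gamma_j\|\le1+\eta$.

For $i>j$, the $i$th diagonal entry of $Z_j$ is
\[
1-p_{ji}+p_{ji}\sum_{k\ge i}p_{ik}(\alpha+h_{k-i})^2 .
\]
The sum is the squared length of a column of $\Gamma_i$, so this entry is at
most $(1+\eta)^2$. The claim follows.

Since $\kappa_k\le2t/d$ and $\sum_{k<d}\kappa_k\le t_1$, we have
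\[
\Prob(\zeta_d=1)\ge\exp\Big(-\frac{t_1}{1-2t/d}\Big)=e^{-t}.
\]
On this event, with $\ell=\pi^{-1}\log w$,
\begin{align*}
f^*\Big(\sum_kA_k\Big)f
&=\sum_{k=1}^d\Big[\frac1d\Big(\alpha k+\sum_{l<k}h_l\Big)^2
+\alpha^2k\Big(1-\frac kd\Big)\Big]\\
&\ge\alpha^2\sum_{k=1}^dk+\frac1d\sum_{k=w}^d(2\alpha k\ell+\ell^2)
\ \ge\ (1-o(1))\big(t+\sqrt{2t}\,\ell+\ell^2\big).
\end{align*}
The last expression is $(1-o(1))q$. Finally, take new independent signs
$\epsilon'_k$, reveal $\epsilon'_k$ at time $k$, and let
$\Delta M_{k+1}=(1+\eta)^{-1}\epsilon'_{k+1}A_k^{1/2}$. Then
$V_{k+1}=(1+\eta)^{-2}A_k$, and $M$ has the required properties.
\end{proof}

\begin{proof}[Optimality in Corollaries \ref{freedman} and \ref{burk} and in
Theorem \ref{doob}]
The first martingale in the preceding proof satisfies hypothesis (a) with $a=0$
and $c=1$. It shows that the coefficient of $t$ in Corollary \ref{freedman} is
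optimal. With $t=p$, it also shows that $\sqrt p$ is needed in Corollary
\ref{burk}.

Let $X_{ik}=\mathrm i/(\pi(i-k))$ for $i\ne k$, and $X_{kk}=0$. This matrix is
Hermitian and $\|X\|\le1$. Fix an integer $N\ge1$. Let $S$ be a diagonal matrix,
initially $0$, whose entries one after another perform independent simple
random walks with step $1/N$, each until it reaches a value $\epsilon_k=\pm1$.
Then $M=SXS$ is a martingale, because it is affine in each entry of $S$. It is
bounded by $1$.

While the $k$th entry moves, the increments of $M$ are
$\pm N^{-1}(v_k\mathbf e_k^*+\mathbf e_kv_k^*)$, where
$v_k=\sum_{i<k}\epsilon_iX_{ik}\mathbf e_i$. They have norm at most $1/N$, and
their squares dominate $N^{-2}v_kv_k^*$. Let $N^2\vartheta_k$ be the duration of
the $k$th walk. The $\vartheta_k$ are independent, with mean $1$ and variance at
most $2/3$, and
\[
f^*W_\infty f\ge\frac1{\pi^2d}\sum_{k=1}^d\vartheta_k\log^2k .
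\]
By Chebyshev's inequality this is at least $(1-o(1))\pi^{-2}\log^2d$ with
probability tending to $1$ as $d\to\infty$, uniformly in $N$. So $1/\pi^2$ is
optimal in Corollary \ref{freedman}, with $a=1$ and $c=1/N$, and $\log d$ is
needed in Corollary \ref{burk}.

For Theorem \ref{doob}, let $\F_k$ be generated by $\epsilon_1,\dots,\epsilon_k$,
and put $\rho_k=\E_k[ff^*]$ and $f_k=\E_kf$. If $B\succeq\rho_k$, then
$B\succeq f_kf_k^*$, so $f_k=B^{1/2}g_k$ for a vector with $|g_k|\le1$. The
matrix $\Psi$ with columns $f_1,\dots,f_d$ therefore satisfies
$\|\Psi\|_1\le\sqrt{d\tr B}$. Its entries are
$d^{-1/2}\epsilon_i\one_{\{i\le k\}}$. Pairing it with the contraction
$(\epsilon_iX_{ik})$ gives
\[
\|\Psi\|_1\ge\frac1{\pi\sqrt d}\sum_{i<k}\frac1{k-i}
\ge\frac{\sqrt d}\pi\,(\log d-1).
\]
Hence $\tr B\ge(\log d-1)^2/\pi^2$.
\end{proof}

\end{document}
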